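\documentclass[11pt,letterpaper]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{booktabs}
\usepackage[numbers,sort]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\MMS}{\mathsf{MMS}}

\title{Approximate Maximin-Aware Allocations of Additive Chores\\ in One Greedy Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Maximin-awareness up to any item (MMAX) is a fairness notion for agents who see only their own bundles. For indivisible chores with additive costs and agents with arbitrary positive weights, Wei, Li and Li [IJCAI 2023] computed $(1+O(1/n))$-MMAX allocations by repairing an almost proportional allocation with swaps, and obtained the ratio $1.91$ for two agents by a second algorithm. We give a short, self-contained proof of both guarantees. It uses one greedy pass and no repair, and it treats all $n\ge2$ alike. The resulting ratio is $1+\lambda$, where $\lambda$ is the positive root of $\lambda^2+(n-1)\lambda=1$. This is smaller than their ratio for every $n\ge 2$: it equals $\frac{1+\sqrt5}{2}$ for two agents and $\sqrt2$ for three, and is always below $\frac{n}{n-1}$.
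\end{abstract}

\section{Introduction}

When a group shares out unpleasant tasks, each member expects a load that matches her responsibility. There are two classical ways to make this precise. \textit{Envy-freeness} (EF) measures an agent's load against that of each other agent, and \textit{proportionality} (PROP) measures it against her share of the total. Indivisible chores can rule out both, so one asks that the comparison succeed once any single item is dropped from the agent's bundle. The resulting notions are called EFX and PROPX. For additive costs and unequal weights they behave very differently. PROPX can always be achieved \cite{li2022almost}, whereas EFX can fail with only two agents \cite{hajiaghayi2023almost}.

\subsection{Maximin-Aware Fair Allocation}

An agent who sees only her own bundle may still be sure that somebody is at least as badly off as she is, however the other items were divided. \citet{chan2019maximin} introduced this requirement for goods under the name \textit{maximin-awareness}. \citet{wei2023maximin} carried it over to additive chores and weighted agents, together with its ``up to any item'' version, MMAX. Their main algorithmic theorem gives a $(1+\rho)$-MMAX allocation for $n\ge3$ agents, where
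\begin{equation}\label{eq:old}
\rho=\frac{3-n+\sqrt{n^2+10n-7}}{4n-4},
\end{equation}
and a $\frac{3+\sqrt5}{2}$-MMAX allocation for $n=2$. A second theorem lowers the latter ratio to $1.91$.

Their proof first invokes the existence of a PROPX allocation, which rests on a reduction to ordered instances and on the greedy \textit{bid-and-take} algorithm of \citet{li2022almost}. An agent whose items are too large then trades one or two of them for entire bundles of other agents. The effect of the trade is estimated on both sides of the MMAX inequality, separately for $n=2$ and $n\ge3$. The ratio $1.91$ needs another algorithm, with two tuned parameters and three cases. We are not aware of any later simplification or improvement.

\subsection{Our Problem and Main Result}

We consider the same problem: $n\ge2$ agents with arbitrary positive weights and nonnegative additive costs must divide a set of indivisible chores. Theorem~\ref{thm:main} shows that a $(1+\lambda)$-MMAX allocation can be found in polynomial time, where
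\begin{equation}\label{eq:lambda}
\lambda=\frac{\sqrt{(n-1)^2+4}-(n-1)}{2},
\qquad\text{so that}\qquad \lambda^2+(n-1)\lambda=1.
\end{equation}
This implies all three guarantees above, by a different algorithm; see Corollary~\ref{cor:old} and Table~\ref{tab:ratios}.

\begin{table}[h]
\centering
\begin{tabular}{l|cccccc}
\toprule
$n$ & $2$ & $3$ & $4$ & $5$ & $10$ & $n\to\infty$\\
\midrule
\citet{wei2023maximin} & $1.910$ & $1.707$ & $1.500$ & $1.390$ & $1.191$ & $1+2/n+O(n^{-2})$\\
Theorem~\ref{thm:main} & $1.618$ & $1.414$ & $1.303$ & $1.236$ & $1.110$ & $1+1/n+O(n^{-2})$\\
\bottomrule
\end{tabular}
\caption{Approximation ratios for MMAX, rounded to three decimals.}
\label{tab:ratios}
\end{table}

The simplification comes from changing how bid-and-take treats the largest chore. We leave that chore out when normalizing the costs, and we cap its price at the smallest weight. The greedy allocation then needs no repair. The accounting that would otherwise establish PROPX yields the MMAX bound directly, so the swaps, their estimates and the two-agent algorithm all disappear. Every step, including the reduction to ordered instances, is proved below.

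\subsection{Other Related Work}

Bid-and-take, and the idea of analyzing it through the costs of the last active agent, are due to \citet{li2022almost}; see also the journal version \cite{aziz2024almost}. Their ordinal algorithm hands single large chores to agents of small weight, and the swaps of \citet{wei2023maximin} likewise exploit the fact that an agent with one chore is satisfied. Capping a large item at a share is reminiscent of the truncated proportional share for goods of \citet{babaioff2022best}.

The two lemmas of Section~\ref{sec:prelim} are standard. The averaging bound also underlies the analysis in \cite{wei2023maximin}. The reduction to ordered instances goes back to \citet{bouveret2016characterizing} and \citet{barman2020approximation}, and was adapted to PROPX in \cite{li2022almost} and to MMAX in \cite{wei2023maximin}.

For two agents MMAX coincides with weighted EFX, for which \citet{hajiaghayi2023almost} gave a lower bound of $1.272$ on the achievable ratio. More recently, \citet{lin2026revisiting} showed that exact weighted EFX allocations exist for binary additive costs.

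\section{Preliminaries}
\label{sec:prelim}

An instance consists of agents $N=\{1,\ldots,n\}$ with $n\ge2$, chores $M=\{f_1,\ldots,f_m\}$ with $m\ge1$, and a weight $w_i>0$ and a cost function $c_i$ for each agent $i$. Costs are nonnegative and additive, meaning that $c_i(S)=\sum_{f\in S}c_i(f)$. The weights sum to $1$, and we number the agents so that
\[
w_1=\min_{i\in N}w_i .
\]
An allocation $\mathcal{X}=(X_1,\ldots,X_n)$ partitions $M$ into $n$ possibly empty bundles. We write $X_{-i}=M\setminus X_i$.

\subsection{Maximin-Awareness up to Any Item}

Agent $i$ judges her bundle against the weighted maximin share of the items she did not receive,
\[
\MMS_i(X_{-i},n-1)=w_i\cdot\min_{(Z_k)_{k\ne i}}\ \max_{k\ne i}\ \frac{c_i(Z_k)}{w_k},
\]
where the minimum ranges over all partitions of $X_{-i}$ among the other $n-1$ agents.

\begin{definition}[\textbf{MMAX} \cite{wei2023maximin}]
Let $\alpha\ge1$. We call $\mathcal{X}$ an $\alpha$-MMAX allocation if $c_i(X_i\setminus\{f\})\le\alpha\cdot\MMS_i(X_{-i},n-1)$ for all $i\in N$ and $f\in X_i$.
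\end{definition}

It is easier to work with the following condition:
\begin{equation}\label{eq:avg}
\frac{c_i(X_i\setminus\{f\})}{w_i}\ \le\ \alpha\cdot\frac{c_i(X_{-i})}{1-w_i}
\qquad\text{for all $i\in N$ and $f\in X_i$.}
\end{equation}
Multiplying an agent's cost function by a positive constant does not affect it.

\begin{lemma}\label{lem:avg}
An allocation that satisfies \eqref{eq:avg} is $\alpha$-MMAX.
\end{lemma}

\begin{proof}
Every partition $(Z_k)_{k\ne i}$ of $X_{-i}$ has
$\max_{k\ne i}\frac{c_i(Z_k)}{w_k}\ge\frac{\sum_{k\ne i}c_i(Z_k)}{\sum_{k\ne i}w_k}=\frac{c_i(X_{-i})}{1-w_i}$.
\end{proof}

\subsection{Ordered Instances}

\begin{definition}[\textbf{Ordered instance}]
An instance is \textit{ordered} if $c_i(f_1)\ge\cdots\ge c_i(f_m)$ for all $i\in N$. The \textit{ordered version} of an arbitrary instance keeps the weights and takes $c'_i(f_j)$ to be the $j$-th largest of the numbers $c_i(f_1),\ldots,c_i(f_m)$.
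\end{definition}

\begin{lemma}\label{lem:ordered}
From an allocation $\mathcal{X}'$ that satisfies \eqref{eq:avg} in the ordered version of an instance, one can compute in polynomial time an allocation $\mathcal{X}$ that satisfies \eqref{eq:avg}, with the same $\alpha$, in the instance itself.
\end{lemma}

\begin{proof}
For $j=m,\ldots,1$, let the agent $i$ with $f_j\in X'_i$ take a remaining item $\pi(f_j)$ that is cheapest under $c_i$. She chooses among $j$ items, so $c_i(\pi(f_j))\le c'_i(f_j)$. The bundles $X_i=\pi(X'_i)$ therefore satisfy $c_i(X_i\setminus\{\pi(f)\})\le c'_i(X'_i\setminus\{f\})$ for all $f\in X'_i$. They also satisfy $c_i(X_i)\le c'_i(X'_i)$, which gives $c_i(X_{-i})\ge c'_i(X'_{-i})$ because $c_i(M)=c'_i(M)$.
\end{proof}

\section{Computing Approximate MMAX Allocations in One Pass}

\subsection{The Algorithm}

Bid-and-take \cite{li2022almost} normalizes $c_i(M)=1$ and goes through an ordered instance from the largest chore to the smallest. Each chore goes to the active agent who finds it cheapest, and an agent stops being active once her cost exceeds her weight. To see why this is not enough for MMAX, take two agents with $w_1=\frac25$, $w_2=\frac35$ and the costs in Table~\ref{tab:example}.

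\begin{table}[h]
\centering
\begin{tabular}{c|ccc}
\toprule
$f_j$ & $f_1$ & $f_2$ & $f_3$\\
\midrule
$c_1(f_j)$ & $\frac12$ & $\frac12$ & $0$\\[2pt]
$c_2(f_j)$ & $\frac12-\epsilon$ & $\frac12-\epsilon$ & $2\epsilon$\\
\bottomrule
\end{tabular}
\caption{A bad instance for bid-and-take, where $0<\epsilon<\frac1{10}$.}
\label{tab:example}
\end{table}

Agent 2 receives $\{f_1,f_2\}$. After dropping an item she still pays $\frac12-\epsilon$, while $\MMS_2(X_{-2},1)=3\epsilon$. The trouble is that the dropped item counts towards the normalization but appears on neither side of \eqref{eq:avg}.

We therefore normalize $c_i(M\setminus\{f_1\})$, which is a lower bound on $c_i(M\setminus\{f\})$ for every $f$. This makes $f_1$ an extra load, but we can arrange for it to count for at most $w_1$. Either some agent has cost at most $w_1$ for it, or we give it to agent 1 and regard her share $w_1$ as fulfilled. Algorithm~\ref{alg:main} records the amount for which each chore counts as its \textit{price}, and we write $p(S)=\sum_{f\in S}p(f)$. The last active agent takes whatever is left. In the example, the algorithm returns $(\{f_1\},\{f_2,f_3\})$, which is $1$-MMAX.

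\begin{algorithm}[h]
\caption{Bid-and-take with a capped first price}
\label{alg:main}
\KwIn{An ordered instance with $w_1=\min_i w_i$ and $c_i(M\setminus\{f_1\})>0$ for all $i\in N$}
\KwOut{An allocation $\mathcal{X}=(X_1,\ldots,X_n)$}
Scale each $c_i$ so that $c_i(M\setminus\{f_1\})=1-(1-\lambda)w_1$\;
Let $\mathcal{X}=(\emptyset,\ldots,\emptyset)$ and $A=N$\tcp*{$A$ is the set of active agents}
\For{$j=1$ \KwTo $m$}{
  Choose $i\in A$ with minimum $c_i(f_j)$, and let $p(f_j)=c_i(f_j)$\;
  \If{$j=1$ and $p(f_1)>w_1$}{
    Reset $i=1$ and $p(f_1)=w_1$\label{line:cap}\;
  }
  Add $f_j$ to $X_i$\;
  \If{$p(X_i)\ge w_i$ and $|A|>1$}{
    Remove $i$ from $A$\;
  }
}
\Return $\mathcal{X}$\;
\end{algorithm}

\subsection{Analysis for Arbitrary \texorpdfstring{$n$}{n}}

\begin{theorem}\label{thm:main}
For $n\ge2$ agents with arbitrary positive weights and nonnegative additive costs, a $(1+\lambda)$-MMAX allocation exists and can be computed in polynomial time, where $\lambda\in(0,1)$ is given by \eqref{eq:lambda}.
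\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:avg} and~\ref{lem:ordered}, it suffices to achieve \eqref{eq:avg} with $\alpha=1+\lambda$ in an ordered instance. If some agent has zero cost for $M\setminus\{f_1\}$, give her that set and give $f_1$ to another agent; the left side of \eqref{eq:avg} is then always zero. Otherwise run Algorithm~\ref{alg:main}, and let $c_i$ denote the scaled costs. Since $A$ never becomes empty, every chore is allocated. Fix an agent $i$ and an item $f\in X_i$.

\medskip
\underline{Case 1: $c_i(X_i\setminus\{f\})\le w_i$.}
We have $c_i(M\setminus\{f\})\ge c_i(M\setminus\{f_1\})=1-(1-\lambda)w_1$ and $w_1\le\frac{1-w_i}{n-1}$. Hence
\[
c_i(X_{-i})=c_i(M\setminus\{f\})-c_i(X_i\setminus\{f\})
\ \ge\ (1-w_i)\Bigl(1-\frac{1-\lambda}{n-1}\Bigr)=\frac{1-w_i}{1+\lambda},
\]
where the last step uses $\frac{1-\lambda}{n-1}=\frac{\lambda}{1+\lambda}$, a restatement of \eqref{eq:lambda}. So the left side of \eqref{eq:avg} is at most $1$ and the right side is at least $1$.

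\medskip
\underline{Case 2: $c_i(X_i\setminus\{f\})>w_i$.}
Then $|X_i|\ge2$. If line~\ref{line:cap} is executed, agent 1 leaves at once with a single item, so in any event $p$ and $c_i$ agree on $X_i$. The last item that $i$ received is a cheapest one in $X_i$. Thus the price of her bundle exceeded $w_i$ before that item arrived, and yet she was not removed. This means that she was the only active agent left.

Consequently every other agent $k$ has $p(X_k)\ge w_k$. Moreover, $i$ was active in every round, so $p(e)\le c_i(e)$ for all $e\in M$. Together with $p(f_1)\le w_1$, these facts give
\begin{align*}
c_i(X_{-i})&\ge p(X_{-i})\ge1-w_i,\\
c_i(X_i)&=p(M)-p(X_{-i})\le w_1+c_i(M\setminus\{f_1\})-(1-w_i)=w_i+\lambda w_1\le(1+\lambda)w_i .
\end{align*}
So the left side of \eqref{eq:avg} is at most $1+\lambda$ and the right side is at least $1+\lambda$.

\medskip
Algorithm~\ref{alg:main} performs $O(nm)$ arithmetic operations and comparisons. On rational input its numbers have the form $a+b\lambda$ with rationals $a,b$ of polynomial size, and these can be compared exactly in polynomial time.
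\end{proof}

The guarantees of \citet{wei2023maximin} follow.

\begin{corollary}\label{cor:old}
For arbitrary positive weights and nonnegative additive costs, one can compute in polynomial time a $1.91$-MMAX (hence $\frac{3+\sqrt5}{2}$-MMAX) allocation when $n=2$, and a $(1+\rho)$-MMAX allocation, with $\rho$ as in \eqref{eq:old}, when $n\ge3$.
\end{corollary}

\begin{proof}
For $n=2$ we have $1+\lambda=\frac{1+\sqrt5}{2}<1.91$. For $n\ge3$, Equation~\eqref{eq:lambda} gives $\lambda<\frac1{n-1}$, and $n^2+10n-7>(n+1)^2$ gives $\rho>\frac1{n-1}$.
\end{proof}

\paragraph{Remark.}
For $n=2$, condition \eqref{eq:avg} reads $c_i(X_i\setminus\{f\})/w_i\le\alpha\cdot c_i(X_{3-i})/w_{3-i}$, which is the definition of weighted $\alpha$-EFX. Two agents with additive costs therefore always admit a weighted $\frac{1+\sqrt5}{2}$-EFX allocation of chores.

\section{Conclusion}

For additive chores and arbitrary positive weights, one pass of bid-and-take gives an MMAX ratio below $\frac{n}{n-1}$, once the largest chore is left out of the normalization and its price is capped. We do not claim that this ratio is optimal. For two agents the best ratio lies between the lower bound $1.272$ of \cite{hajiaghayi2023almost} and $\frac{1+\sqrt5}{2}$. For three or more agents with unequal weights, we do not know whether exact MMAX allocations always exist.

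\end{document}
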